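# A TELESCOPING PROOF OF ZHANG'S RISK BOUNDS IN ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

> A short proof is given of Zhang's (2002) nonasymptotic bounds for the $\ell_p$ risk of the least squares estimator of a nondecreasing regression function. It covers the general bound for arbitrary errors and the explicit bounds for independent centered errors with bounded moments of order $p\vee2$. The loss at each design point is telescoped along the running means of the regression function, so no window has to be selected and no points have to be counted. For $1\le p<3$, the same step improves the constants in the cube-root bound, in finite samples for i.i.d. normal errors and asymptotically for i.i.d. errors with the above moments.

*AMS subject classifications.* Primary 62G08; secondary 62G05, 62G20.

*Key words and phrases.* Isotonic regression, least squares estimator, risk bounds, convexity, telescoping sum.

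**1. Introduction.** This paper derives the main risk bounds of Zhang (2002) from one elementary inequality for convex functions. The observations are

$$y_i=f(t_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where $t_1<\dots<t_n$ are fixed and $f$ is nondecreasing, with total variation $V(f)$. Write $f_i\equiv f(t_i)$. The least squares estimator (LSE) and its $\ell_p$ risk are

$$(\hat f_1,\dots,\hat f_n)\equiv\mathop{\arg\min}_{\theta_1\le\dots\le\theta_n}\sum_{i=1}^n(y_i-\theta_i)^2,\qquad R_{n,p}(f)\equiv\Big(\frac1n\sum_{j=1}^nE|\hat f_j-f_j|^p\Big)^{1/p}.\tag{1.2}$$

Zhang's Theorem 2.1 bounds the risk, for arbitrary errors, by moments of their partial averages. His Theorem 2.2 makes the bound explicit for independent errors. We prove both theorems in full, and also the asymptotic upper bounds in cube-root scale of his Theorem 2.3. In particular, if $1\le p<3$ and the errors are independent with $E\varepsilon_i=0$ and $E|\varepsilon_i|^{p\vee2}\le\sigma_p^{p\vee2}$, we obtain

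$$R_{n,p}^p(f)\le\frac6{3-p}\Big(\frac{A^2V(f)}n\Big)^{p/3}+2A^pQ_p(n),\qquad Q_p(n)\equiv\frac1n\int_0^n\frac{dx}{(x\vee1)^{p/2}},\tag{1.3}$$

where $A/\sigma_p$ depends only on $p$. For i.i.d. $N(0,\sigma^2)$ errors and $p=2$, one may take $A=\sigma$.

For normal errors and squared loss, bounds of this order were proved by Meyer and Woodroofe (2000) with Stein's identity; see also Chatterjee (2014). Zhang (2002) reached general errors and exponents in three steps. He selected for each $j$ a window that balances bias against noise, counted the points with short windows, and compared the resulting Stieltjes integrals. Guntuboyina and Sen (2018) followed his argument, and Deng and Zhang (2020) extended it to graphs. Shang (2026) expressed the squared risk under normal errors through windows of the same kind. Chatterjee, Guntuboyina and Sen (2015) used partitions instead, at the price of a logarithmic factor in the cube-root bound. Baraud (2026) obtained $\ell_1$ bounds for heteroscedastic errors by identifying the LSE with an $\ell_1$-estimator.

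Our argument is easiest to see for $p=2$. Let $a_m$ be the mean of $f_j,\dots,f_{j+m}$. By convexity,

$$(\hat f_j-f_j)_+^2\le(\hat f_j-a_M)_+^2+2\sum_{m<M}(\hat f_j-a_m)_+(a_{m+1}-a_m).$$

Each $(\hat f_j-a_m)_+$ is at most a pure noise term of order $\sigma/\sqrt{m+1}$. The bound is then linear in $f$, and the increments $a_{m+1}-a_m$ add up over $j$ to at most $V(f)/2$. Apart from the last $M$ points, the total risk is therefore at most of order $n\sigma^2/M+\sigma V(f)\sqrt M$. Optimizing the single number $M$ gives the cube-root rate. Lemma 3.1 is the precise form of this observation. We have not found it in the literature.

Several ingredients are Zhang's: the comparison (3.2), the summation behind the factor $1/2$, the noise bounds for i.i.d. and normal errors, and the partition argument for (2.11). Lemma 3.1 replaces the selection and counting of windows. Its form also makes his comparison lemma for Stieltjes integrals, and his lemma on the optimal tuning constant, unnecessary. His good-$\lambda$ inequality is replaced by routine dyadic blocking.

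Section 2 states the results and Section 3 proves them. We do not treat Zhang's extensions to misspecified models, other losses and other estimators. Throughout, $x_+\equiv x\vee0$, $\|X\|_p\equiv(E|X|^p)^{1/p}$ and $Z_0\sim|N(0,1)|$. The mean of $x_k,\dots,x_\ell$ is written $\bar x_{k,\ell}$.

**2. Risk bounds for the LSE.** Fix $p\ge1$ and integers $0\le n_1<n_2\le n$, and set

$$n_*\equiv n_2-n_1,\qquad V_*\equiv f_{n_2}-f_{n_1+1},\qquad R_*^p\equiv\frac1{n_*}\sum_{j=n_1+1}^{n_2}E|\hat f_j-f_j|^p.$$

The noise enters through

$$U^+_{j,m}\equiv\min_{j\le\ell\le j+m}\ \max_{1\le k\le j}\bar\varepsilon_{k,\ell},\qquad U^-_{j,m}\equiv-\min_{j\le\ell\le n}\ \max_{j-m\le k\le j}\bar\varepsilon_{k,\ell}.$$

For $0\le m<n_*$ and $v\ge0$, let

$$r_\pm(m,v)\equiv\max_jE(v+U^\pm_{j,m})_+^p,\qquad r_p(m,v)\equiv r_+(m,v)+r_-(m,v).\tag{2.1}$$

The maximum is over $n_1<j\le n_2-m$ for $r_+$ and over $n_1+m<j\le n_2$ for $r_-$. These ranges and the variables $U^\pm_{j,m}$ decrease with $m$, so $r_\pm$ is nonincreasing in $m$.

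THEOREM 2.1. *Let $f$ be nondecreasing and let the errors be arbitrary.*

(i) *For every positive nonincreasing function $v$ and every $\lambda\ge0$,*

$$R_*^p\le\lambda+\frac1{n_*}\sum_{m=0}^{n_*-1}\big\{r_p(m,v(m))-\lambda\big\}_+\Big\{1+\frac{V_*}{2v(m)}\Big\}.\tag{2.2}$$

*Consequently, for every nonnegative nonincreasing $v$,*

$$R_*^p\le\sum_{m=0}^{n_*-1}r_p(m,v(m))\{H(m+1)-H(m)\},\tag{2.3}$$

*where $H(x)\equiv\min[1,\,x\{1+V_*/(2v(x))\}/n_*]$, with $H(0)\equiv0$ and $0/0\equiv0$.*

(ii) *If $r_\pm(m,0)\le u_m^p$ for finite $u_m\ge0$, then for every $\delta\ge0$,*

$$R_*^p\le2\delta^p+\frac1{n_*}\sum_{m<n_*:\ u_m>\delta}\big(2u_m^p+pV_*u_m^{p-1}\big).\tag{2.4}$$

*In particular, if $u_m=A/\sqrt{m+1}$ and $p<3$, then*

$$R_*^p\le\frac6{3-p}\Big(\frac{A^2V_*}{n_*}\Big)^{p/3}+2A^pQ_p(n_*).\tag{2.5}$$

For continuous $H$, the right-hand side of (2.3) is $\int_0^\infty r_p(\lfloor x\rfloor,v(\lfloor x\rfloor))\,dH(x)$. Thus (2.3) is Zhang's Theorem 2.1.

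His explicit bounds involve three more quantities. With $(n_1,n_2)=(0,n)$, $c>0$ and $w\ge0$, let

$$K_{p,c}\equiv\max_{0\le m<n}\sqrt{m+1}\;r_p^{1/p}\big(m,c/\sqrt{m+1}\big),$$

$$J_p(n,w)\equiv\int_0^\infty(x\vee1)^{-p/2}\,d\min\Big[1,\frac1n\int_0^x\Big\{1+\frac32w\sqrt{t\vee1}\Big\}dt\Big].$$

For $p<3$ and a random variable $X\ge0$, his constant $M_p(X)$ and our constant $B_p$ are

$$M_p(X)\equiv\inf_{c>0}\Big\{\frac{6E(c+X)^p}{(3-p)(2c)^{p/3}}\Big\}^{1/p},\qquad B_p\equiv\Big(\frac6{3-p}\Big)^{1/p}\|Z_0\|_p^{2/3}.\tag{2.6}$$

THEOREM 2.2. *Let $f$ be nondecreasing with $V\equiv V(f)<\infty$, and let $p\ge1$.*

(i) *For arbitrary errors,*

$$R_{n,p}(f)\le\inf_{c>0}K_{p,c}\,J_p^{1/p}\big(n,V/(2c)\big).\tag{2.7}$$

(ii) *Suppose the errors are independent, with $E\varepsilon_i=0$ and $E|\varepsilon_i|^{p\vee2}\le\sigma_p^{p\vee2}$. Then*

$$\begin{aligned}R_{n,p}(f)&\le2^{1/p}\sigma_p\inf_{c>0}\,(c/2+C_p)\,J_p^{1/p}\big(n,V/(c\sigma_p)\big)\\&\le2^{1/p}\sigma_pC_p\min\Big[1,\ \frac32\Big\{\frac3{(3-p)_+}\Big(\frac V{n\sigma_pC_p}\Big)^{p/3}+Q_p(n)\Big\}^{1/p}\Big],\end{aligned}\tag{2.8}$$

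*where $C_p$ depends only on $p$. For i.i.d. errors and $p\le2$, one may take $C_p=\sqrt2$.*

(iii) *Suppose the errors are i.i.d. $N(0,\sigma^2)$. If $p\le2$ and $\sigma\le\sigma_p$, then (2.8) holds with $C_p=1$. If $p<3$, then*

$$R_{n,p}(f)\le\sigma B_p\Big\{\Big(\frac V{n\sigma}\Big)^{p/3}+Q_p(n)\Big\}^{1/p},\qquad B_p\le M_p(Z_0).\tag{2.9}$$

This is Zhang's Theorem 2.2, with $B_p$ in place of $M_p(Z_0)$. For comparison, $B_2=\sqrt6<2.45$ and $M_2(Z_0)\approx3.50$.

For the asymptotic bounds, let $\varphi$ be the standard normal density, and let $Z_1$ have density $4\{\varphi(x)-x\int_x^\infty\varphi\}$ on $x>0$. Zhang's asymptotic constant is $M_p(Z_1)$, which is about $2.75$ for $p=2$.

THEOREM 2.3. *Let $1\le p<3$. For each $n$, let the errors $\varepsilon_{n,i}$, $i\le n$, be independent with mean zero and variance $\sigma^2$. Suppose that $\{\varepsilon_{n,i}^2\}$ is uniformly integrable and $\sup_{n,i}E|\varepsilon_{n,i}|^p<\infty$. Then for each $V>0$, with the supremum taken over nondecreasing $f$,*

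$$\limsup_{n\to\infty}\frac{n^{1/3}}{\sigma^{2/3}V^{1/3}}\sup_{V(f)\le V}R_{n,p}(f)\le B_p\le M_p(Z_1).\tag{2.10}$$

*Suppose also that the empirical distribution of the design points converges to a continuous distribution function $G$. Then for each nondecreasing $f$ with $V(f)<\infty$,*

$$\limsup_{n\to\infty}n^{1/3}R_{n,p}(f)\le B_p\sigma^{2/3}\Big\{\int\Big(\frac{df}{dG}\Big)^{p/3}dG\Big\}^{1/p},\tag{2.11}$$

*where $df/dG$ is the density of the part of $df$ that is absolutely continuous with respect to $dG$.*

REMARK 2.1. Zhang's lower bound matching (2.10) needs no simplification. Take i.i.d. errors and $f_j=Vj/n$. Let $Z$ maximize $W(t)-t^2$, where $W$ is a two-sided standard Brownian motion. By Brunk (1970), $\{n/(\sigma^2V)\}^{1/3}(\hat f_j-f_j)$ converges in distribution to $2^{2/3}Z$ for $j=\lfloor nx\rfloor$, $0<x<1$. Fatou's lemma then bounds the limit inferior in (2.10) from below by $2^{2/3}\|Z\|_p$. This exceeds $0.64$, as $E|Z|\approx0.41$ [Groeneboom (1985)].

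REMARK 2.2. Zhang's Theorem 2.3 also states an asymptotic formula for constant $f$, which we do not reprove. For i.i.d. errors, Soloff, Guntuboyina and Pitman (2019) give the exact risk in that case.

**3. Proofs of Theorems 2.1–2.3.** The only property of the LSE that we use is the classical formula

$$\hat f_j=\min_{\ell\ge j}\max_{k\le j}\bar y_{k,\ell};\tag{3.1}$$

see Robertson, Wright and Dykstra (1988), Chapter 1. Restrict the minimum to $\ell\le j+m$, or the maximum to $k\ge j-m$. Since $\bar f_{k,\ell}$ is nondecreasing in both indices, this gives

$$\hat f_j-\bar f_{j,j+m}\le U^+_{j,m},\qquad\bar f_{j-m,j}-\hat f_j\le U^-_{j,m}.\tag{3.2}$$

Reversing the indices and changing the signs of $f$ and $\hat f$ puts the second inequality in the form of the first. So every bound derived from the first has a counterpart for the second.

LEMMA 3.1. *Let $g_j$, $n_1<j\le n_2$, be convex functions on the real line, with right derivatives $g_j'$. Let $\alpha_m,\beta_m\ge0$, and suppose that*

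$$g_j(\bar f_{j,j+m})\le\alpha_m,\qquad-g_j'(\bar f_{j,j+m})\le\beta_m,\qquad n_1<j\le n_2-m.$$

*Then*

$$\sum_{j=n_1+1}^{n_2}g_j(f_j)\le\sum_{m=0}^{n_*-1}\Big(\alpha_m+\frac{V_*}2\beta_m\Big).$$

PROOF. For $n_1<j<n_2-m$, put

$$d_{j,m}\equiv\bar f_{j,j+m+1}-\bar f_{j,j+m}=\sum_{i=1}^{m+1}\frac{i\,(f_{j+i}-f_{j+i-1})}{(m+1)(m+2)}\ge0.$$

For fixed $i$, the differences $f_{j+i}-f_{j+i-1}$ sum over $j$ to at most $V_*$. Hence $\sum_jd_{j,m}\le V_*/2$. By convexity,

$$g_j(f_j)=g_j(\bar f_{j,n_2})+\sum_{m<n_2-j}\big\{g_j(\bar f_{j,j+m})-g_j(\bar f_{j,j+m+1})\big\}\le\alpha_{n_2-j}+\sum_{m<n_2-j}\beta_md_{j,m}.$$

Now sum over $j$. $\square$

PROOF OF THEOREM 2.1. We may assume $r_p(0,0)<\infty$, since otherwise there is nothing to prove. For $\lambda^+\ge0$, the functions

$$\psi_j(a)\equiv E(\hat f_j-a)_+^p,\qquad g_j(a)\equiv\{\psi_j(a)-\lambda^+\}_+$$

are then finite, convex and nonincreasing, and $E(\hat f_j-f_j)_+^p\le\lambda^++g_j(f_j)$. By (3.2),

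$$\psi_j(\bar f_{j,j+m}-v)\le r_+(m,v),\qquad v\ge0.\tag{3.3}$$

We apply Lemma 3.1, bounding the slope of $g_j$ by a chord in (i) and directly in (ii).

(i) Let $\rho_m^\pm\equiv r_\pm(m,v(m))$ and $\rho_m\equiv\rho_m^++\rho_m^-$. A nonnegative, nonincreasing convex function satisfies $g(a)\le g(a-v)$ and $-g'(a)\le g(a-v)/v$. By (3.3), the lemma applies with $\alpha_m=(\rho_m^+-\lambda^+)_+$ and $\beta_m=\alpha_m/v(m)$. Thus

$$\sum_jE(\hat f_j-f_j)_+^p\le n_*\lambda^++\sum_m(\rho_m^+-\lambda^+)_+\Big\{1+\frac{V_*}{2v(m)}\Big\}.$$

The negative parts obey the same bound with $\rho_m^-$ and any $\lambda^-\ge0$. Both sequences $\rho_m^\pm$ are nonincreasing, so we can split $\lambda=\lambda^++\lambda^-$ in such a way that $\rho_m^+-\lambda^+$ and $\rho_m^--\lambda^-$ never have opposite signs. (If $\rho_M\le\lambda\le\rho_{M-1}$, take $\lambda^\pm\in[\rho_M^\pm,\rho_{M-1}^\pm]$, where $\rho^\pm_{-1}\equiv\infty$ and $\rho^\pm_{n_*}\equiv0$.) Adding the two bounds gives (2.2).

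For (2.3), we may assume $v>0$, by passing to $v+\eta$ and letting $\eta\downarrow0$. Let $M<n_*$ be the largest integer with $H(M)<1$. The right-hand side of (2.3) equals

$$\rho_M+\sum_{m<M}(\rho_m-\rho_M)\{H(m+1)-H(m)\}.$$

For $m<M$, monotonicity of $v$ gives $n_*\{H(m+1)-H(m)\}\ge1+V_*/(2v(m))$. So (2.3) follows from (2.2) with $\lambda=\rho_M$.

(ii) Take $\lambda^+=\delta^p$ and $a=\bar f_{j,j+m}$, so that $\psi_j(a)\le u_m^p$. If $u_m\le\delta$, then $g_j$ vanishes on $[a,\infty)$, and we take $\alpha_m=\beta_m=0$. Otherwise we take $\alpha_m=u_m^p$ and $\beta_m=pu_m^{p-1}$, because

$$-g_j'(a)\le-\psi_j'(a)=pE\big[(\hat f_j-a)^{p-1};\,\hat f_j>a\big]\le pu_m^{p-1}$$

by Hölder's inequality. Lemma 3.1, applied to both signs, gives (2.4).

If $u_m=A/\sqrt{m+1}$ and $p<3$, then $\sum_{m<n_*}u_m^p\le n_*A^pQ_p(n_*)$, and for $\delta>0$,

$$\sum_{u_m>\delta}u_m^{p-1}\le A^{p-1}\int_0^{A^2/\delta^2}x^{(1-p)/2}dx=\frac{2A^2\delta^{p-3}}{3-p}.$$

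The choice $\delta^3=A^2V_*/n_*$ yields (2.5). If $AV_*=0$, take $\delta=0$ in (2.4). $\square$

It remains to bound the noise. For a sequence $\xi_1,\xi_2,\dots$ with partial sums $S_k$, let $Y_N\equiv\sup_{k\ge N}(S_k/k)_+$. Taking $\ell=j+m$ in $U^+_{j,m}$ and $k=j-m$ in $U^-_{j,m}$, we get

$$(U^\pm_{j,m})_+\le Y_{m+1}.\tag{3.4}$$

Here $\xi_i=\varepsilon_{j+m+1-i}$ for the plus sign and $\xi_i=-\varepsilon_{j-m-1+i}$ for the minus sign. Each sequence is continued by independent copies of its last term. Lemma A.1 bounds $\|Y_N\|_p$, and its part (i) turns (2.5) into (1.3). The rest of this section recovers the precise forms and constants of Zhang's statements.

PROOF OF THEOREM 2.2. For $w,\lambda\ge0$, set

$$h(s)\equiv(s^{-p/2}-\lambda)_+\Big(1+\frac32w\sqrt s\Big),\qquad\Gamma(\lambda)\equiv\lambda+\frac1n\int_0^nh(x\vee1)\,dx.$$

Since $p\ge1$, both $(s^{-p/2}-\lambda)_+\sqrt s$ and $h(s)$ are nonincreasing in $s$. By definition, $J_p(n,w)$ is the mean of $(x\vee1)^{-p/2}$ under the probability density $\{1+(3/2)w\sqrt{x\vee1}\}/n$ on an interval $[0,\tau]$ with $\tau\le n$. Hence

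$$J_p(n,w)=\min_{\lambda\ge0}\Gamma(\lambda),\tag{3.5}$$

the minimum being attained at $\lambda=(\tau\vee1)^{-p/2}$.

(i) Let $w=V/(2c)$. Use (2.2) with $v(m)=c/\sqrt{m+1}$ and with $K_{p,c}^p\lambda$ in place of $\lambda$. This gives

$$R_{n,p}^p(f)\le K_{p,c}^p\Big\{\lambda+\frac1n\sum_{k=1}^nh(k)\Big\}\le K_{p,c}^p\,\Gamma(\lambda),$$

and (2.7) follows from (3.5).

(ii) Let $q\equiv p\vee2$ and $u_\pm\equiv r_\pm^{1/p}(m,0)$. By the Minkowski and Jensen inequalities,

$$\{r_p(m,v)/2\}^{1/p}\le v+\{(u_+^q+u_-^q)/2\}^{1/q}\le v+C_p\sigma_p/\sqrt{m+1}.\tag{3.6}$$

The last step uses (3.4) and Lemma A.1(i). For i.i.d. errors and $p\le2$, Lemma A.1(ii) gives $u_+^2+u_-^2\le4E\bar\varepsilon_{1,m+1}^{\,2}$, so that $C_p=\sqrt2$ is admissible. Thus $K_{p,c}\le2^{1/p}(c+C_p\sigma_p)$. Replacing $c$ by $c\sigma_p/2$ in (2.7) gives the first line of (2.8).

Clearly $J_p\le1$. For $p<3$, take $\lambda=(w/n)^{p/3}$ in (3.5) to get

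$$J_p(n,w)\le\lambda+Q_p(n)+\frac{3w}{2n}\int_0^\infty(x^{-p/2}-\lambda)_+\sqrt x\,dx=\frac3{3-p}\Big(\frac wn\Big)^{p/3}+Q_p(n).$$

The second line of (2.8) follows on letting $c\downarrow0$ and on taking $c=C_p$.

(iii) By Lemma A.1(iii), $u_\pm\le\sigma\|Z_0\|_p/\sqrt{m+1}$. For $p\le2$, this gives (3.6) with $C_p=1$. For $p<3$, it gives (2.5) with $A=\sigma\|Z_0\|_p$, and (2.9) follows from Lemma A.2. $\square$

PROOF OF THEOREM 2.3. Fix $A>\sigma\|Z_0\|_p$. By (3.4) and Lemma A.1(i) and (iv), we may use (2.4) with $u_m=A/\sqrt{m+1}$ for $m\ge m_0$ and $u_m=A'$ for $m<m_0$. The constants $m_0$ and $A'$ do not depend on $(n,n_1,n_2)$. The first $m_0$ terms add $O(1)$ to the sum, and $nQ_p(n)=o(n^{1-p/3})$. The calculation for (2.5) therefore gives

$$n_*R_*^p\le\frac6{3-p}(A^2V_*)^{p/3}n_*^{1-p/3}+o(n^{1-p/3}),\tag{3.7}$$

uniformly in $n_1$, $n_2$ and bounded $V_*$. Take $n_*=n$ and let $A\downarrow\sigma\|Z_0\|_p$. With Lemma A.2, this proves (2.10).

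For (2.11), cut the line at finitely many continuity points of $f$. Let $\Delta_if$ and $\Delta_iG$ be the increments over the $i$th interval. Summing (3.7) over the intervals gives

$$\limsup_{n\to\infty}n^{p/3}R_{n,p}^p(f)\le B_p^p\sigma^{2p/3}\sum_{i:\,\Delta_iG>0}\Big(\frac{\Delta_if}{\Delta_iG}\Big)^{p/3}\Delta_iG.$$

Along nested partitions generating the Borel sets, the ratios $\Delta_if/\Delta_iG$ converge $G$-almost surely to $df/dG$, by the martingale form of the Lebesgue decomposition. Their means under $G$ are at most $V(f)$, so their powers of order $p/3<1$ are uniformly integrable. The sums thus converge to $\int(df/dG)^{p/3}dG$. $\square$

## APPENDIX

The two lemmas below involve neither the regression function nor the estimator.

LEMMA A.1. *Let $\xi_i$ be independent with mean zero and $\|\xi_i\|_q\le\sigma_p$, where $q\equiv p\vee2$. Let $Y_N$ be as in (3.4).*

(i) *$\|Y_N\|_q\le C_p\sigma_p/\sqrt N$, where $C_p$ depends only on $p$.*

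(ii) *If the $\xi_i$ are i.i.d., then $EY_N^2\le4E(S_N/N)_+^2$.*

(iii) *If the $\xi_i$ are $N(0,\sigma^2)$, then $\|Y_N\|_p\le\sigma\|Z_0\|_p/\sqrt N$.*

(iv) *Let $p<3$. Then $\limsup_N\sqrt N\|Y_N\|_p\le\sigma\|Z_0\|_p$, uniformly over sequences whose laws belong to a fixed family with variance $\sigma^2$ and uniformly integrable squares.*

PROOF. Doob's maximal inequality, combined for $q>2$ with the inequality of Rosenthal (1970), gives for every $q\ge2$

$$\Big\|\max_{k\le K}|S_k|\Big\|_q\le c_q\Big\{K^{1/2}\sup_i\|\xi_i\|_2+I_{\{q>2\}}K^{1/q}\sup_i\|\xi_i\|_q\Big\}.\tag{A.1}$$

(i) The right-hand side of (A.1) is at most $2c_q\sigma_p\sqrt K$. Apply this to each term of

$$Y_N\le\sum_{s\ge0}(2^sN)^{-1}\max_{k\le2^{s+1}N}|S_k|.$$

(ii) This is Doob's $L_2$ inequality for the reverse submartingale $(S_k/k)_+$.

(iii) Write $S_k=\sigma W(k)$ for a Brownian motion $W$. By time inversion and the reflection principle, $\sup_{t\ge N}W(t)/t\sim Z_0/\sqrt N$.

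(iv) Allow the sequence to vary with $N$. Fix an integer $T>1$ and put $X_N\equiv\sqrt N\max_{N\le k\le TN}(S_k/k)_+$. By (i),

$$\sqrt N\|Y_N\|_p\le\|X_N\|_p+C_p\sigma_p/\sqrt T.$$

The Lindeberg condition holds, so the invariance principle [Prokhorov (1956)] shows that $X_N$ converges in distribution to $\sigma\max_{1\le t\le T}(W(t)/t)_+$. As in (iii), this limit has $L_p$ norm at most $\sigma\|Z_0\|_p$.

To pass to moments, split each $\xi_i$ into its centered truncation at level $\kappa$ and a remainder. Then $X_N\le X'_N+X''_N$, where $X_N'$ and $X_N''$ are the values of $N^{-1/2}\max_{k\le TN}|S_k|$ for the two parts. By (A.1), $X_N'$ is bounded in $L_4$ for fixed $\kappa$, and $\limsup_N\|X_N''\|_q\to0$ as $\kappa\to\infty$. Hence $X_N^p$ is uniformly integrable, and $\limsup_N\|X_N\|_p\le\sigma\|Z_0\|_p$. Finally let $T\to\infty$. $\square$

The last lemma serves only to compare our constants with Zhang's.

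LEMMA A.2. *For $1\le p<3$, $\ 2^{1/p}\|Z_0\|_p\le B_p\le M_p(Z_1)\le M_p(Z_0)$.*

PROOF. The first inequality holds because $\|Z_0\|_p\le3^{1/4}<3/2\le3/(3-p)$. An integration by parts shows that $Z_1\sim Z_0\sqrt\Theta$, with $\Theta$ uniform on $(0,1)$ and independent of $Z_0$. This gives the last inequality.

For the middle one, let $\chi(s)\equiv\log EZ_0^s-(s/2)\log s$. From $EZ_0^s=2^{s/2}\pi^{-1/2}\Gamma((s+1)/2)$, where $\Gamma$ now denotes the gamma function,

$$\chi''(s)=\sum_{k\ge0}\frac1{(s+1+2k)^2}-\frac1{2s}\le\frac12\int_s^\infty\frac{dt}{t^2}-\frac1{2s}=0.$$

As $\chi(0+)=0$, the ratio $\|Z_0\|_s^2/s=\exp\{2\chi(s)/s\}$ is nonincreasing. In particular, $3\|Z_0\|_{2p/3}^2\ge2\|Z_0\|_p^2$. Jensen's inequality with $E\sqrt\Theta=2/3$ and the arithmetic–geometric mean inequality now give

$$E(c+Z_1)^p\ge E\Big(c+\frac{Z_0}3+\frac{Z_0}3\Big)^p\ge E(3cZ_0^2)^{p/3}\ge\big(2c\|Z_0\|_p^2\big)^{p/3}.$$

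By (2.6), $M_p(Z_1)\ge B_p$. $\square$
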